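\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\HT}{\mathrm{H}}
\numberwithin{equation}{section}

\title{Convergence of Dual Iterative Hard Thresholding:\\
From Saddle Point Theory to a Lipschitz Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual Iterative Hard Thresholding (DIHT) approaches sparsity-constrained,
$\ell_2$-regularized loss minimization by super-gradient ascent on a concave dual.
The main theorem of Liu, Yuan, Wang, Liu and Metaxas (2017) bounds its dual error,
the time it needs to find the optimal support, and its primal-dual gap. Their proof
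rests on three duality theorems and six lemmas. We give a short self-contained proof.
One comparison of coordinates yields both strong duality and support recovery. The
gap is then a sum of three Lipschitz terms that vanishes at the optimum, so a
subtraction bounds it. The resulting estimates are sharper than the original ones and
imply them with the published step-size and constants. Equality of supports requires
the minimizer to use its whole sparsity budget. The original proof assumes this
tacitly, and we show that it cannot be dropped.
\end{abstract}

\noindent\textbf{Key words.} Hard Thresholding, Duality, Super-gradient Method,
Support Recovery.

\section{Introduction}

A linear model is often required to use only a few of the available features. For
feature vectors $x_1,\dots,x_N\in\mathbb{R}^d$, convex losses
$l_i:\mathbb{R}\to\mathbb{R}$, a weight $\lambda>0$ and a budget $1\le k\le d$, this
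leads to the non-convex problem
\begin{equation}\label{eq:primal}
\min_{\|w\|_0\le k}P(w):=\frac1N\sum_{i=1}^N l_i(w^\top x_i)+\frac{\lambda}{2}\|w\|^2 .
\end{equation}
\citet{liu2017} introduced DIHT, which ascends the dual of~\eqref{eq:primal} and reads
off a primal vector by hard thresholding. Their main result (Theorem~4 of the arXiv
text, whose numbering we use) states that the squared dual error after $t$ steps is
$O(\ln t/t)$. Under a margin condition, it adds that the optimal support is found in
finite time and that the primal-dual gap is at most $\epsilon$ after
$O(\epsilon^{-2}\ln\epsilon^{-2})$ steps. No restricted isometry condition is needed.

Their proof first establishes a saddle point theorem, a mini-max theorem and a strong
duality theorem. To control the gap, it puts the gap in Fenchel--Young form, bounds
that by an inner product involving a second dual sequence
$\beta^{(t)}_i=l_i'(x_i^\top w^{(t)})$, and shows by smoothness that the second sequence
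also converges. It further sums a harmonic series and inverts $(1+\ln t)/t$. All of
these steps can be omitted.

\medskip
\noindent\textbf{Overview of the contribution.} We derive the theorem from two short
lemmas and a telescoping sum.
\begin{itemize}
\item Duality and support recovery in one step. The margin separates the coordinates
on the optimal support from the others. Applied to the loss derivatives at the
minimizer, this gives strong duality. Applied to an iterate, it gives support
recovery (Lemma~\ref{lem:margin}).
\item The gap by subtraction. We subtract the value zero at the optimum from the
explicit formula for the gap, term by term (also Lemma~\ref{lem:margin}). There is no
second sequence, and the smoothness constant does not enter this step.
\item The published statement. Theorem~\ref{thm:main} has no logarithms, and
Corollary~\ref{cor:original} deduces the original iteration counts from it.
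The stochastic variant needs only a few more lines (Theorem~\ref{thm:stoch}).
\end{itemize}

\noindent\textbf{Notation.} The norm $\|\cdot\|$ is Euclidean. The map $\HT_F$ zeroes the
coordinates outside $F$. A \emph{top set} of $z$ consists of $k$ indices at which
$|z_j|$ is largest, and $\HT_k(z)=\HT_F(z)$ for a top set $F$. Ties may be broken in any
way. For $w\ne0$, $w_{\min}$ is the least magnitude of a nonzero entry. The matrix
$X\in\mathbb{R}^{d\times N}$ has columns $x_i$, and $X_F$ consists of its rows in $F$.
We write $\sigma_{\max}$ for the largest singular value and put
$\sigma_{\max}(X,k)=\max_{|F|=k}\sigma_{\max}(X_F)$.

\medskip
\noindent\textbf{Organization.} Earlier work is credited in \S\ref{sec:related}. The two
lemmas appear in \S\ref{sec:dual} and the convergence results in \S\ref{sec:diht}.
Two examples in \S\ref{sec:examples} settle how the original statement must be read,
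and \S\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains every proof.

\section{Related Work}\label{sec:related}

The algorithm, the theorem and the margin condition are due to \citet{liu2017}. So are
the observations that the dual is strongly concave and that a margin keeps the top set
stable, both of which we prove again. The journal version \citep{yuan2020} extends the
theory to approximate duality. As we recall it, that version also has rates without
logarithms and keeps the route described above; our step-by-step comparison is with
the 2017 text only. \citet{ren2022} carry the original scheme over to
$\ell_0$-penalized problems, including the saddle point theory, the rate $(1+\ln t)/t$
and a gap constant that involves the smoothness of the loss.

Writing the dual as a minimum over supports, and certifying exactness by a separation
of coordinates, go back to the Boolean relaxation of \citet{pilanci2015}.
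\citet{bertsimas2019} solve that relaxation by a dual sub-gradient method with constant
steps and averaging. The $O(1/t)$ bound on the squared error of a sub-gradient method
under strong convexity is classical \citep{nemirovski2009,rakhlin2012}. We use the same
recursion, and claim no novelty for it or for the removal of the logarithm. Our
contribution is the shorter path from the margin condition to the gap.

\section{The Sparse Lagrangian Dual}\label{sec:dual}

We keep the standing assumptions of \citet{liu2017}. The data satisfy $\|x_i\|\le1$, and
each $l_i$ is convex and $1/\mu$-smooth. The conjugate
$l_i^*(a)=\sup_u\{au-l_i(u)\}$ has as its domain a closed interval
$\mathcal{F}_i\subseteq[-r,r]$, which contains the starting point $0$ of the algorithm.
At each $a\in\mathcal{F}_i$ a sub-gradient $l_i^{*\prime}(a)$ of magnitude at most
$\rho$ is given. We let the interval depend on $i$, and put
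$\mathcal{A}=\prod_i\mathcal{F}_i$.

We use only the following textbook facts \citep[Chapters~4 and~5]{beck2017}.
\begin{itemize}
\item[(F1)] $l_i(u)+l_i^*(a)\ge au$, with equality when $a$ is a sub-gradient of $l_i$
at $u$.
\item[(F2)] The conjugate of a convex $1/\mu$-smooth function is $\mu$-strongly convex.
\item[(F3)] If $f+\frac{\gamma}{2}\|\cdot\|^2$ is concave on a convex set ($f$ is
$\gamma$-strongly concave), and $g,g'$ are super-gradients of $f$ on that set at
$\alpha,\alpha'$, then $\langle g-g',\alpha'-\alpha\rangle\ge\gamma\|\alpha-\alpha'\|^2$.
\item[(F4)] Projection onto a closed convex set does not increase distances.
\end{itemize}
By (F1), the derivatives of $l_i$ lie in $\mathcal{F}_i$, so $l_i$ is $r$-Lipschitz. The
bound on $l_i^{*\prime}$ makes $l_i^*$ $\rho$-Lipschitz on $\mathcal{F}_i$.

For $\alpha\in\mathcal{A}$, the Lagrangian and the dual objective are
\[
L(w,\alpha)=\frac1N\sum_{i=1}^N\bigl(\alpha_iw^\top x_i-l_i^*(\alpha_i)\bigr)
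+\frac{\lambda}{2}\|w\|^2,\qquad D(\alpha)=\min_{\|w\|_0\le k}L(w,\alpha).
\]
Define the linear map $v$ on $\mathbb{R}^N$, and the maps $w$ and $g$ on $\mathcal{A}$, by
\[
v(\alpha)=-\frac{X\alpha}{\lambda N},\qquad w(\alpha)=\HT_k(v(\alpha)),\qquad
g_i(\alpha)=\frac1N\bigl(w(\alpha)^\top x_i-l_i^{*\prime}(\alpha_i)\bigr).
\]
Fix any $s\ge0$ such that $\|X_Fu\|^2\ge s\|u\|^2$ for all $u\in\mathbb{R}^N$ and
$|F|=k$. The choice $s=0$ is always allowed. Set
\[
\gamma=\frac{\lambda N\mu+s}{\lambda N^2},\qquad M=\frac{r}{\lambda}+\rho .
\]
Since $\|x_i\|\le1$, the triangle inequality gives, for $u\in\mathbb{R}^N$ and
$\alpha\in\mathcal{A}$,
\begin{equation}\label{eq:sizes}
\|v(u)\|\le\frac{\|u\|_1}{\lambda N},\qquad \|w(\alpha)\|\le\frac{r}{\lambda},\qquad
\|g(\alpha)\|\le\frac{M}{\sqrt N}.
\end{equation}

The first lemma says that $g$ points towards the dual maximizer.

\begin{lemma}\label{lem:dual}
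For $\alpha\in\mathcal{A}$,
\begin{equation}\label{eq:D}
D(\alpha)=L(w(\alpha),\alpha)
=-\frac1N\sum_{i=1}^Nl_i^*(\alpha_i)-\frac{\lambda}{2}\|w(\alpha)\|^2 .
\end{equation}
The function $D$ has a unique maximizer $\bar\alpha$ in $\mathcal{A}$, and
\begin{equation}\label{eq:monotone}
\langle g(\alpha),\bar\alpha-\alpha\rangle\ge\gamma\|\alpha-\bar\alpha\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:dual}.
\end{proof}

The \emph{margin condition} asks that a minimizer $\bar w\ne0$ of~\eqref{eq:primal} satisfy
\begin{equation}\label{eq:margin}
\bar\epsilon:=\bar w_{\min}-\frac1\lambda\|P'(\bar w)\|_\infty>0 .
\end{equation}
The second lemma draws all the consequences we need. Strong duality is one of its
conclusions, and no saddle point is assumed to exist.

\begin{lemma}\label{lem:margin}
Assume~\eqref{eq:margin}. Then $w(\bar\alpha)=\bar w$ and $D(\bar\alpha)=P(\bar w)$.
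Every $\alpha\in\mathcal{A}$ with $\|v(\alpha-\bar\alpha)\|_\infty<\bar\epsilon/2$ satisfies
\[
\supp(\bar w)\subseteq\supp(w(\alpha)),\qquad
P(w(\alpha))-D(\alpha)\le\frac{5M}{2\sqrt N}\|\alpha-\bar\alpha\| .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:margin}.
\end{proof}

\section{Dual Iterative Hard Thresholding}\label{sec:diht}

\subsection{Algorithm}

DIHT starts from $\alpha^{(0)}=0$ and computes, for $t\ge1$,
\begin{equation}\label{eq:diht}
\alpha^{(t)}=\mathrm{P}_{\mathcal{A}}\bigl(\alpha^{(t-1)}+\eta^{(t-1)}g(\alpha^{(t-1)})\bigr),
\qquad w^{(t)}=w(\alpha^{(t)}),
\end{equation}
where $\mathrm{P}_{\mathcal{A}}$ is the Euclidean projection. The stochastic variant
SDIHT partitions $\{1,\dots,N\}$ into $m$ blocks. At each step it draws one block,
uniformly and independently of the past, and updates only the dual coordinates in that
block. For both methods we write $\epsilon_{PD}^{(t)}=P(w^{(t)})-D(\alpha^{(t)})$.

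\subsection{Convergence analysis}

\begin{theorem}\label{thm:main}
Run DIHT with $\eta^{(t)}=\frac{1}{\gamma(t+1)}=\frac{\lambda N^2}{(\lambda N\mu+s)(t+1)}$,
and let
\[
c_1=\frac{M^2}{N\gamma^2}=\frac{N^3(r+\lambda\rho)^2}{(\lambda N\mu+s)^2}.
\]
\begin{itemize}
\item[(a)] \textbf{\emph{Parameter estimation error:}}
$\|\alpha^{(t)}-\bar\alpha\|^2\le c_1/t$ for all $t\ge1$.
\item[(b)] \textbf{\emph{Support recovery and primal-dual gap:}}
Assume~\eqref{eq:margin}, and let
\[
t>\tau:=\frac{4c_1\sigma_{\max}^2(X)}{\lambda^2N^2\bar\epsilon^2}.
\]
Then $\supp(\bar w)\subseteq\supp(w^{(t)})$, with equality if $\|\bar w\|_0=k$. In all cases,
\[
\epsilon_{PD}^{(t)}\le\frac{5M}{2}\sqrt{\frac{c_1}{Nt}} .
\]
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

These bounds contain the published ones.

\begin{corollary}[Theorem~4 of \citealp{liu2017}]\label{cor:original}
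In the setting of Theorem~\ref{thm:main},
\[
\|\alpha^{(t)}-\bar\alpha\|^2\le c_1\Bigl(\frac1t+\frac{\ln t}{t}\Bigr)\qquad(t\ge1).
\]
Assume also~\eqref{eq:margin}, fix $\epsilon>0$, and define
\[
c_2=(r+\lambda\rho)^2\Bigl(1+\frac{\sigma_{\max}(X,k)}{\mu\lambda N}\Bigr)^2,\qquad
a_0=\frac{12c_1\sigma_{\max}^2(X)}{\lambda^2N^2\bar\epsilon^2},\qquad
a_1=\frac{3c_1c_2}{\lambda^2N\epsilon^2},
\]
and $t_j=\lceil a_j\ln a_j\rceil$ for $j=0,1$. For $t\ge t_0$ we have
$\supp(\bar w)\subseteq\supp(w^{(t)})$, with equality if $\|\bar w\|_0=k$. For
$t\ge\max\{t_0,t_1\}$ we have $\epsilon_{PD}^{(t)}\le\epsilon$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:original}.
\end{proof}

\begin{remark}\label{rem:reading}
The wording differs from the original in two places.
\begin{itemize}
\item[(i)] The original asserts equality of supports without stating
$\|\bar w\|_0=k$, but its proof takes $\supp(\bar w)$ to be a top set. Without this
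condition the equality is false (\S\ref{sec:ex1}). Our gap bound does not need it.
\item[(ii)] The original has $\sigma_{\min}(X,k)$ in place of $s$, defined as the
infimum of $\|X_Fu\|$ over unit vectors $u$ and sets with $|F|\le k$. This infimum is
$0$: take $F$ empty, or any singleton if $N\ge2$. The printed theorem is therefore the
case $s=0$. If the infimum is meant to range over $|F|=k$, our result covers
$s=\sigma_{\min}^2(X,k)$, the quantity in Lemma~3 of \citet{liu2017}. Under that
reading the statement without the square is false (\S\ref{sec:ex2}).
\end{itemize}
\end{remark}

\begin{remark}
The second factor of $c_2$ comes from the step
$\|\beta^{(t)}-\bar\alpha\|\le\|w^{(t)}-\bar w\|/\mu$ in the original proof. The
assumption $\|x_i\|\le1$ justifies that bound for each coordinate, but the Euclidean
norm can be $\sqrt N$ times larger. Our proof avoids the step. It confirms the
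published $t_1$ and works even with $c_2=(r+\lambda\rho)^2$.
\end{remark}

\begin{remark}
The results also hold for non-smooth losses ($\mu=0$) when $s>0$, with
$c_2=(r+\lambda\rho)^2$. In that case, let $P'(\bar w)$ in~\eqref{eq:margin} be a
sub-gradient $X\beta/N+\lambda\bar w$, with $\beta_i\in\partial l_i(\bar w^\top x_i)$, that
vanishes on every $k$-set containing $\supp(\bar w)$. The sub-gradient in Remark~2 of
\citet{liu2017} is of this kind. With this $\beta$, the proofs are unchanged.
\end{remark}

Lemma~\ref{lem:margin} does not refer to the algorithm, so it serves SDIHT as well.

\begin{theorem}\label{thm:stoch}
Run SDIHT with $\eta^{(t)}=\frac{m}{\gamma(t+1)}$.
\begin{itemize}
\item[(a)] \textbf{\emph{Parameter estimation error:}}
$\mathbb{E}\|\alpha^{(t)}-\bar\alpha\|^2\le mc_1/t$ for all $t\ge1$.
\item[(b)] \textbf{\emph{Support recovery and primal-dual gap:}}
Assume~\eqref{eq:margin}, and let $\delta\in(0,1)$ and $c\ge mc_1/\delta$. For each fixed
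$t$, the support and gap statements of Theorem~\ref{thm:main} and
Corollary~\ref{cor:original}, with $c$ in place of $c_1$, hold with probability at least
$1-\delta$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:stoch}.
\end{proof}

The choice $c=mc_1/\delta^2$ already gives iteration counts no larger than those in
Theorem~5 of \citet{liu2017}.

\section{Examples}\label{sec:examples}

The following two runs of DIHT can be computed exactly. They justify
Remark~\ref{rem:reading} and are not used in the proofs. Each loss is a shifted Huber
loss, specified by its conjugate.

\subsection{A minimizer with fewer than $k$ nonzero entries}\label{sec:ex1}

Take $N=d=k=2$, $\lambda=\frac12$, $\mu=1$ and $s=0$. Let
\[
X=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad
b=(I+X^2)\begin{pmatrix}-3\\1\end{pmatrix},\qquad
l_i^*(a)=\frac{a^2}{2}-b_ia\quad\text{on }[-5,5].
\]
Then $g(\alpha)=\frac12(I+X^2)(\bar\alpha-\alpha)$ with $\bar\alpha=(-3,1)$. Also
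$\bar w=(2,0)$ and $P'(\bar w)=0$, so $\bar\epsilon=2$. Step $t$ multiplies the dual error
by $I-(I+X^2)/t$, and the projection is never active. The initial error is
$(1,1)+2(1,-1)$, and $I+X^2$ has eigenvalues $2$ and $\frac54$ in these two directions.
Hence, for $t\ge2$,
\[
w^{(t)}=(2-p_t,\;p_t),\qquad p_t=\prod_{j=1}^t\Bigl(1-\frac{5}{4j}\Bigr)\ne0 ,
\]
and $\supp(w^{(t)})\ne\supp(\bar w)$.

\subsection{The unsquared singular value}\label{sec:ex2}

Take $N=d=k=\lambda=1$, $x_1=\frac14$ and $l_1^*(a)=\frac{a^2}{32}-\frac{a}{16}$ on
$[-1,1]$. Then $\mu=\frac1{16}$, $g(\alpha)=\frac18(\frac12-\alpha)$ and
$\bar\alpha=\frac12$. Putting the singular value $\frac14$ in place of $s$ gives
$\eta^{(t-1)}=\frac{16}{5t}$. The iterates stay in $[0,\frac12]$, and
\[
|\alpha^{(t)}-\bar\alpha|^2=\frac14\prod_{j=1}^t\Bigl(1-\frac{2}{5j}\Bigr)^2
=\Theta(t^{-4/5}),
\]
which is not $O(\ln t/t)$.

\section{Conclusion}\label{sec:conclusion}

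The convergence theorem for DIHT follows from three elementary observations. The dual
is a minimum of strongly concave functions, the margin keeps the optimal support inside
the top set, and near the optimum the gap is a sum of Lipschitz terms. Neither a sparse
mini-max theory nor a second dual sequence is needed.

\begin{thebibliography}{9}

\bibitem[Beck(2017)]{beck2017}
A.~Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.

\bibitem[Bertsimas et~al.(2019)]{bertsimas2019}
D.~Bertsimas, J.~Pauphilet and B.~Van Parys. Sparse regression: scalable algorithms and
empirical performance. arXiv:1902.06547, 2019.

\bibitem[Liu et~al.(2017)]{liu2017}
B.~Liu, X.-T. Yuan, L.~Wang, Q.~Liu and D.~N. Metaxas. Dual iterative hard thresholding:
from non-convex sparse minimization to non-smooth concave maximization. In \emph{ICML},
PMLR 70:2179--2187, 2017. arXiv:1703.00119.

\bibitem[Nemirovski et~al.(2009)]{nemirovski2009}
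A.~Nemirovski, A.~Juditsky, G.~Lan and A.~Shapiro. Robust stochastic approximation
approach to stochastic programming. \emph{SIAM Journal on Optimization},
19(4):1574--1609, 2009.

\bibitem[Pilanci et~al.(2015)]{pilanci2015}
M.~Pilanci, M.~J. Wainwright and L.~El Ghaoui. Sparse learning via Boolean relaxations.
\emph{Mathematical Programming}, 151:63--87, 2015.

\bibitem[Rakhlin et~al.(2012)]{rakhlin2012}
A.~Rakhlin, O.~Shamir and K.~Sridharan. Making gradient descent optimal for strongly
convex stochastic optimization. In \emph{ICML}, 2012. arXiv:1109.5647.

\bibitem[Ren et~al.(2022)]{ren2022}
S.~Ren, G.~Fang and P.~Li. Best subset selection with efficient primal-dual algorithm.
arXiv:2207.02058, 2022.

\bibitem[Yuan et~al.(2020)]{yuan2020}
X.-T. Yuan, B.~Liu, L.~Wang, Q.~Liu and D.~N. Metaxas. Dual iterative hard thresholding.
\emph{Journal of Machine Learning Research}, 21(152):1--50, 2020.

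\end{thebibliography}

\appendix
\section{Technical Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

\begin{proof}
The part of $L(w,\alpha)$ that depends on $w$ is
$\frac{\lambda}{2}\|w\|^2-\lambda\langle w,v(\alpha)\rangle$. So among vectors supported in
$F$, the minimum of $L(\cdot,\alpha)$ is attained at $\HT_F(v(\alpha))$ and equals
\[
D_F(\alpha)=-\frac1N\sum_{i=1}^Nl_i^*(\alpha_i)-\frac{\lambda}{2}\|\HT_F(v(\alpha))\|^2
=-\frac1N\sum_{i=1}^Nl_i^*(\alpha_i)-\frac{\|X_F\alpha\|^2}{2\lambda N^2}.
\]
Thus $D=\min_{|F|=k}D_F$, and every top set of $v(\alpha)$ attains the minimum at
$\alpha$. This proves~\eqref{eq:D}.

Each $D_F$ is continuous, and is $\gamma$-strongly concave by (F2) and the choice of
$s$. Both properties pass to the minimum $D$, which therefore has a unique maximizer
$\bar\alpha$ in the compact box $\mathcal{A}$. For the top set $F$ that defines
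$w(\alpha)$, the vector $g(\alpha)$ is a super-gradient of $D_F$ at $\alpha$. It is also
one of $D$, because $D\le D_F$ with equality at $\alpha$. Finally, $0$ is a
super-gradient of $D$ on $\mathcal{A}$ at $\bar\alpha$, so (F3) gives~\eqref{eq:monotone}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:margin}}\label{app:margin}

\begin{proof}
\textbf{Support and duality.} Let $S=\supp(\bar w)$ and $\beta_i=l_i'(\bar w^\top x_i)$.
Then $\beta\in\mathcal{A}$ and
\[
v(\beta)=\bar w-P'(\bar w)/\lambda .
\]
For any $k$-set $F\supseteq S$, the vector $\bar w$ minimizes $P$ among vectors supported
in $F$. Hence $P'(\bar w)$ vanishes on $F$, and $\HT_F(v(\beta))=\bar w$. The entries of
$v(\beta)$ thus have magnitude at least $\bar w_{\min}$ on $S$, and by~\eqref{eq:margin}
at most $\bar w_{\min}-\bar\epsilon$ off $S$.

Suppose $\alpha\in\mathcal{A}$ and $\|v(\alpha-\beta)\|_\infty<\bar\epsilon/2$. The entries
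of $v(\alpha)$ on $S$ are then nonzero and strictly larger in magnitude than all the
others. So the top set $F$ that defines $w(\alpha)$ contains $S$, and
\begin{equation}\label{eq:stable}
S\subseteq\supp(w(\alpha)),\qquad w(\alpha)-\bar w=\HT_F(v(\alpha-\beta)).
\end{equation}
The case $\alpha=\beta$ gives $w(\beta)=\bar w$. By~\eqref{eq:D} and (F1), every
$\alpha'\in\mathcal{A}$ then satisfies
\[
D(\beta)=L(\bar w,\beta)=P(\bar w)\ge L(\bar w,\alpha')\ge D(\alpha').
\]
Hence $\beta=\bar\alpha$, and only the bound on the gap remains.

\medskip
\noindent\textbf{Gap.} Write $w=w(\alpha)$. By~\eqref{eq:D},
\begin{equation}\label{eq:gap}
P(w)-D(\alpha)=\frac1N\sum_{i=1}^Nl_i(w^\top x_i)+\frac1N\sum_{i=1}^Nl_i^*(\alpha_i)
+\lambda\|w\|^2,
\end{equation}
and we have just seen that this vanishes at $(\bar w,\bar\alpha)$. Put
$\theta=\|\alpha-\bar\alpha\|_1/N\le\|\alpha-\bar\alpha\|/\sqrt N$. By~\eqref{eq:stable}
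and~\eqref{eq:sizes}, $\|w-\bar w\|\le\theta/\lambda$. Subtracting from each of the three
terms in~\eqref{eq:gap} its value at $(\bar w,\bar\alpha)$ gives
\[
P(w)-D(\alpha)\le\frac{r}{\lambda}\theta+\rho\theta+(\|w\|+\|\bar w\|)\theta
\le(2M+\|\bar w\|)\theta .
\]
Finally, $l_i\ge-l_i^*(0)$ by (F1), so the vanishing of~\eqref{eq:gap} at
$(\bar w,\bar\alpha)$ yields
\[
\lambda\|\bar w\|^2\le\frac1N\sum_{i=1}^N\bigl(l_i^*(0)-l_i^*(\bar\alpha_i)\bigr)\le r\rho .
\]
Thus $\|\bar w\|\le\sqrt{(r/\lambda)\rho}\le M/2$, and the gap is at most $\frac52M\theta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\textbf{Part (a).} Let $h_t=\|\alpha^{(t)}-\bar\alpha\|$. Apply (F4) to~\eqref{eq:diht}
and expand the square. Since $\eta^{(t-1)}=1/(\gamma t)$, the bounds~\eqref{eq:monotone}
and~\eqref{eq:sizes} give
\[
h_t^2\le\Bigl(1-\frac2t\Bigr)h_{t-1}^2+\frac{c_1}{t^2},
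\qquad\text{hence}\qquad t^2h_t^2\le(t-1)^2h_{t-1}^2+c_1\qquad(t\ge1).
\]
Summing yields $t^2h_t^2\le tc_1$.

\medskip
\noindent\textbf{Part (b).} For $t>\tau$, part~(a) gives
\[
\|v(\alpha^{(t)}-\bar\alpha)\|_\infty\le\frac{\sigma_{\max}(X)}{\lambda N}\sqrt{\frac{c_1}{t}}
<\frac{\bar\epsilon}{2}.
\]
Lemma~\ref{lem:margin} now gives the inclusion of supports and the bound on the gap. If
$\|\bar w\|_0=k$, the inclusion is an equality because $\|w^{(t)}\|_0\le k$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:original}}\label{app:original}

\begin{proof}
The first claim holds because $\ln t\ge0$. For the others, take $\alpha=0$
in~\eqref{eq:monotone} to get $\|\bar\alpha\|\le\|g(0)\|/\gamma\le\sqrt{c_1}$. Since
$\bar w=w(\bar\alpha)$,
\[
\bar\epsilon\le\|\bar w\|\le\|v(\bar\alpha)\|\le\frac{\sigma_{\max}(X)\sqrt{c_1}}{\lambda N},
\]
which says that $a_0=3\tau\ge12$. So $t_0>\tau$, and Theorem~\ref{thm:main}(b) applies to
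every $t\ge t_0$. If $t\ge\max\{t_0,t_1\}$, then with $a=\max\{a_0,a_1\}$ we have
$t\ge a\ln a\ge a_1\ln12>\frac{25}{12}a_1$. As $c_2\ge\lambda^2M^2$, it follows that
\[
\bigl(\epsilon_{PD}^{(t)}\bigr)^2\le\frac{25M^2c_1}{4Nt}\le\frac{25a_1}{12t}\,\epsilon^2
\le\epsilon^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stoch}}\label{app:stoch}

\begin{proof}
Given the past, the direction $\HT_B(g)$ for the random block $B$ has mean $g/m$ and
mean squared norm $\|g\|^2/m$, where $g=g(\alpha^{(t-1)})$. The expansion in
Appendix~\ref{app:main} therefore becomes
\[
\mathbb{E}h_t^2\le\Bigl(1-\frac2t\Bigr)\mathbb{E}h_{t-1}^2+\frac{mc_1}{t^2},
\]
and the same sum proves~(a). By Markov's inequality, $h_t^2\le c/t$ with probability at
least $1-\delta$. The proofs of Theorem~\ref{thm:main}(b) and
Corollary~\ref{cor:original} use $c_1$ only through $h_t^2\le c_1/t$ and
$\|\bar\alpha\|^2\le c_1$. On this event both hold with $c$ in place of $c_1$, which
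proves~(b).
\end{proof}

\end{document}
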